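# How Far Can Actions Fail to Commute? Sharp Limits for Action-Conditional Self-Predictive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Action-conditional self-predictive learning (BYOL-AC) has a spectral description: its best $k$-dimensional representation is the top-$k$ eigenspace of the mean squared transition matrix. Khetarpal et al. (2024) prove this, and an analogue for their variance-like objective (BYOL-VAR), when all actions commute. We determine how far that assumption can be weakened. For MDPs with $n$ states, $m$ actions and commutators of norm at most $\varepsilon$, the worst-case error of the description per feature is

$$\Theta\Big(\min\big\{1,\ (\varepsilon\min\{m,\ln n\})^{2/3}\big\}\Big)$$

whenever $n\ge36$ and $2\le k\le\sqrt n$. The same law holds for BYOL-VAR when $m\ge3$. The upper bound needs no eigengap, and the lower bound uses explicit MDPs whose actions almost commute even in total variation. Beyond the threshold $\varepsilon\asymp1/\min\{m,\ln n\}$, the description can fail completely: it predicts features that distinguish actions, while BYOL-AC selects only features on which all actions agree.

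## 1 Introduction

Self-predictive methods learn a state representation by predicting its own future value. Tang et al. (2023) modelled this process by an ODE and related it to the spectrum of the transition matrix. Khetarpal et al. (2024) extended the analysis to one predictor per action. For symmetric per-action dynamics $T_a$, they show that maximizers of the BYOL-AC trace objective span top eigenvectors of $\mathbb E_aT_a^2$. Since this second moment contains a variance across actions, BYOL-AC should favour features that tell actions apart.

Their result assumes that the $T_a$ have common eigenvectors, which means that the order of two actions never matters. They note that the maximizer is hard to describe otherwise, and expect the variance interpretation to persist. The natural test is an MDP in which the order of actions matters only slightly.

Perturbing to a commuting family does not settle this case. For two almost commuting Hermitian matrices, the distance to a commuting pair can be of order $\varepsilon^{1/2}$. For three, it need not be small at all (Davidson, 1985).

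We first prove that the spectral description holds up to error $O((\varepsilon\ell)^{2/3})$ per feature, where $\ell=\min\{m,\ln n\}$ (Theorem 1). We then construct MDPs that attain this error (Theorem 2), so neither the exponent nor the dependence on $m$ and $n$ can be improved. A second construction shows that commutators of size $O(1/m)$ can defeat the variance interpretation and make BYOL-AC choose exactly the representation of the action-free objective (Theorem 3). Finally, we express these results in terms of latent models and value functions.

## 2 Preliminaries

**Reinforcement Learning.** An MDP has $n$ states, $m$ actions and stochastic matrices $T_a\in\mathbb R^{n\times n}$. We write $\mathbb E_a$ for the uniform average over actions and $T^\pi=\mathbb E_aT_a$. A representation is a matrix $\Phi\in\mathbb R^{n\times k}$ with $\Phi^T\Phi=I$ and $1\le k<n$. We keep Assumptions 1–5 of Khetarpal et al.: orthonormal initialization, uniform states, a uniform policy, and symmetric $T^\pi$ and $T_a$.

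**Norms.** We use the spectral norm $\|\cdot\|$, the Frobenius norm $\|\cdot\|_F$ and the largest absolute row sum $\|\cdot\|_\infty$. The commutator $[T_a,T_b]=T_aT_b-T_bT_a$ is antisymmetric, so $\|[T_a,T_b]\|\le\|[T_a,T_b]\|_\infty$. The latter is twice the largest total variation distance, over starting states, between the outcomes of the two action orders. Related work is discussed in Appendix A.

### 2.1 Trace Objectives with Common Eigenvectors

For real symmetric matrices $B_1,\dots,B_m$, define

$$f(\Phi)=\mathbb E_a\|\Phi^TB_a\Phi\|_F^2,\qquad M=\mathbb E_aB_a^2,\qquad S=\lambda_1+\dots+\lambda_k,$$

where $\lambda_1\ge\dots\ge\lambda_n$ are the eigenvalues of $M$. The choices $B_a=T^\pi$, $B_a=T_a$ and $B_a=T_a-T^\pi$ give the trace objectives of BYOL-$\Pi$, BYOL-AC and BYOL-VAR. They satisfy $f_{\rm AC}=f_\Pi+f_{\rm VAR}$.

Up to a rescaling of time, the corresponding ODE is

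$$\dot\Phi=(I-\Phi\Phi^T)\,\mathbb E_a[B_a\Phi\Phi^TB_a]\,\Phi .$$

It strictly increases $f$ away from critical points, so every maximizer is a critical point. Like Khetarpal et al., we study these maximizers.

By Pythagoras,

$$S-f(\Phi)=\underbrace{S-\operatorname{Tr}(\Phi^TM\Phi)}_{\operatorname{spec}(\Phi)}+\underbrace{\mathbb E_a\|(I-\Phi\Phi^T)B_a\Phi\|_F^2}_{\operatorname{res}(\Phi)}.\tag{1}$$

The *spectral error* $\operatorname{spec}(\Phi)$ is nonnegative and vanishes exactly on top-$k$ eigenspaces of $M$. The *residual* $\operatorname{res}(\Phi)$ vanishes exactly when the span of $\Phi$ is invariant under every $B_a$.

Theorems 2 and 3 of Khetarpal et al. show that the spectral error vanishes at every maximizer when the $T_a$ commute. We replace commutativity by the following condition.

**Assumption A (Almost Commuting Actions).** $\|[T_a,T_b]\|\le\varepsilon$ for all $a,b$.

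## 3 Understanding BYOL-AC with Almost Commuting Actions

All proofs are in Appendix B.

**Theorem 1 (Stability of the Spectral Description).** *Let $B_1,\dots,B_m$ be real symmetric $n\times n$ matrices with $\|B_a\|\le1$ and $\|[B_a,B_b]\|\le\varepsilon$. Put $\ell=\min\{m,\ln n\}$. For every $k$, every maximizer $\Phi^*$ of $f$ satisfies*

$$\operatorname{spec}(\Phi^*)+\operatorname{res}(\Phi^*)\le50\,k\,(\varepsilon\ell)^{2/3}.$$

*Under Assumption A, this bound holds for BYOL-AC, and it holds for BYOL-VAR with $200$ in place of $50$.*

This locates the maximizer without an eigengap. If $v_i$ are orthonormal eigenvectors of $M$ and $p_i=\|\Phi^Tv_i\|^2$, then

$$\operatorname{spec}(\Phi)=\sum_{i\le k}(\lambda_i-\lambda_k)(1-p_i)+\sum_{i>k}(\lambda_k-\lambda_i)p_i .$$

Hence at most a fraction $50(\varepsilon\ell)^{2/3}/s$ of the mass of $\Phi^*$ lies on eigenvalues below $\lambda_k-s$.

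The proof has three steps. We soften the top-$k$ projection, build an overcomplete family of approximate common eigenvectors, and select $k$ reweighted vectors from it by volume sampling. Volume sampling keeps the total error linear in $k$.

## 4 The Limits of the Spectral Description

### 4.1 A Matching Lower Bound

**Theorem 2 (Sharpness).** *There is an absolute constant $c>0$ with the following property. Let $m,k\ge2$, $n\ge6k$, $\varepsilon>0$ and $\ell'=\min\{m,\ln(n/k)\}$. There is an MDP with $n$ states, $m$ symmetric transition matrices and $\|[T_a,T_b]\|_\infty\le\varepsilon$ in which every BYOL-AC maximizer satisfies*

$$\operatorname{spec}(\Phi^*)\ge c\,k\min\{1,(\varepsilon\ell')^{2/3}\}.$$

*The maximizing subspace and the top-$k$ eigenspace of $M$ are both unique. They share the constant feature and are otherwise orthogonal.*

*If $m\ge3$, there is such an MDP for BYOL-VAR as well, and in it the two subspaces are orthogonal.*

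The two exclusions are necessary. For $k=1$, the constant feature attains $S$ for BYOL-AC. For $m=2$, the two matrices $T_a-T^\pi$ are negatives of each other and so commute.

In the construction, the state contains $d\asymp\ell'$ bits. An action bets on one bit, which changes the probability of staying in place by about $\pm r$. The environment flips a random bit with probability about $r^2$. A feature must either resolve the bits and suffer from the flips, or ignore the bits and mispredict the bets. Each choice costs about $r^2$, while the commutators have size only $r^3/d$.

For $k\le\sqrt n$ we have $\ell'\ge\ell/2$, so the two theorems match.

**Corollary 1 (The Two-Thirds Law).** *Let $n\ge36$, $2\le k\le\sqrt n$ and $m\ge2$. Over MDPs satisfying Assumption A, the largest value of $\operatorname{spec}(\Phi^*)/k$ for BYOL-AC is*

$$\Theta\big(\min\{1,(\varepsilon\min\{m,\ln n\})^{2/3}\}\big),$$

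*with absolute constants. If $n$ is unrestricted, the supremum is $\Theta(\min\{1,(m\varepsilon)^{2/3}\})$ for every $k\ge2$. Both statements hold for BYOL-VAR when $m\ge3$.*

### 4.2 Failure of the Variance Interpretation

The variance relation is $\mathbb E_aT_a^2=(T^\pi)^2+\mathbb E_a(T_a-T^\pi)^2$. Beyond the threshold, BYOL-AC can ignore the second term even where it dominates the top of the spectrum.

**Theorem 3 (Action-Blind Maximizers).** *Let $0<\varepsilon\le1$ and $k\ge2$. Let $d$ be an integer with $13/\varepsilon<d\le m$, and let $n\ge3k2^d$. There is an MDP with $n$ states, $m$ symmetric transition matrices and $\|[T_a,T_b]\|_\infty\le\varepsilon$ with the following properties.*

1. *The top-$k$ eigenspace of $M=\mathbb E_aT_a^2$ is spanned by the constant feature and $k-1$ orthonormal eigenvectors with a common eigenvalue $\lambda\ge1/8$. Each such eigenvector $v$ satisfies $\mathbb E_a\|(T_a-T^\pi)v\|^2\ge(1-1/d)\lambda$.*
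2. *Every BYOL-AC maximizer $\Phi^*$ spans the constant feature and $k-1$ eigenvectors of $M$ with eigenvalue $13\lambda/(\varepsilon d)$.*
3. *$T_a\Phi^*=T^\pi\Phi^*$ for every action, and BYOL-AC and BYOL-$\Pi$ have the same maximizers.*

Here the state contains $d$ switches and an action tries to toggle one of them. Toggling becomes gradually less reliable as more switches are on.

With $d=m$, the loss in Theorem 3 is as large as possible.

**Corollary 2 (Beyond the Threshold).** *Fix $m,k\ge2$ and $0<\varepsilon\le1$. Over MDPs of any size that satisfy Assumption A and $S\ge k/8$, the infimum of $\max f_{\rm AC}/S$ is*

$$\Theta\Big(\frac1k+\frac1{1+m\varepsilon}\Big).$$

> **Key Insight.** Small violations of commutativity accumulate across actions, up to a limit set by the logarithm of the number of states. For $2\le k\le\sqrt n$, the spectral description is uniformly accurate exactly when $\varepsilon\min\{m,\ln n\}$ is small.

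## 5 Two Perspectives: Model-Based and Model-Free

### 5.1 Fitting Dynamics

Least squares gives

$$\min_{\Phi,P_a}\mathbb E_a\|B_a-\Phi P_a\Phi^T\|_F^2=\operatorname{Tr}M-\max f,\qquad \min_{\Phi,\Theta_a}\mathbb E_a\|B_a-\Phi\Theta_a\|_F^2=\operatorname{Tr}M-S,$$

where $P_a\in\mathbb R^{k\times k}$ and $\Theta_a\in\mathbb R^{k\times n}$. Thus $S-\max f$ is the price of keeping the model inside the latent space, compared with giving each action its own decoder. By (1), its worst case also obeys the two-thirds law.

### 5.2 Fitting Value Functions

For a random reward with $\mathbb E[RR^T]=I/n$,

$$n\,\mathbb E_{a,R}\min_\theta\|B_aR-\Phi\theta\|^2=(\operatorname{Tr}M-S)+\operatorname{spec}(\Phi).$$

Corollary 1 therefore gives the worst-case excess error of BYOL-AC on one-step Q-values, and of BYOL-VAR on one-step advantages.

Theorem 3 also has a consequence for discounted values. For any reward, policy and discount $\gamma$, we have $Q_a-Q_b=\gamma(T_a-T_b)V$. Property 3 and symmetry give $(\Phi^*)^T(Q_a-Q_b)=0$. In that MDP, the least-squares fit of the Q-function on the BYOL-AC features never distinguishes any two actions.

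## 6 Discussion

**In summary,** the common-eigenvector assumption can be replaced by a commutator bound, at a cost of $(\varepsilon\min\{m,\ln n\})^{2/3}$ per feature. For $2\le k\le\sqrt n$ this cost cannot be reduced. Past the threshold, conditioning on actions can leave the optimal representation unchanged even though the leading nonconstant spectral features depend strongly on the action.

**Two questions remain.** When $k=n^{1-o(1)}$ and there are many actions, our upper bound involves $\ln n$ while our lower bound involves $\ln(n/k)$. Also, our results concern maximizers and do not determine which critical point the ODE reaches from a given initialization.

# Appendix

## A Related Work

**Self-Predictive Representations.** Tang et al. (2023) and Ni et al. (2024) prove non-collapse results. Voelcker et al. (2024) and Arbel et al. (2026) study equilibria and their stability. The closest work is Khetarpal et al. (2024), whose characterization of maximizers is the case $\varepsilon=0$ of Theorem 1.

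**Almost Commuting Matrices.** Two almost commuting Hermitian contractions are close to a commuting pair (Lin, 1997), at the optimal distance $O(\varepsilon^{1/2})$ (Kachkovskiy and Safarov, 2016). Comparing $f$ and $S$ directly with such a pair loses order $k\varepsilon^{1/2}$, so Theorem 1 is stronger even for two actions.

Results in the normalized Hilbert–Schmidt norm allow more matrices (Glebsky, 2010; Filonov and Kachkovskiy, 2010; Bansil and Kachkovskiy, 2026). They average over all $n$ directions and therefore do not control a top-$k$ eigenspace with $k\ll n$. Li et al. (2022) construct approximate common eigenvectors of pairs.

The closest precedent for the scale $1/m$ is Chao et al. (2017). They move $m$ almost commuting *projections* to commuting ones at distance $8m\varepsilon$, provided $\varepsilon\le1/(32m)$. Theorem 2 shows that a linear rate is false for the spectral error of general symmetric dynamics.

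**Techniques.** Joint soft measurement of almost commuting operators appears in Hastings (2009). We also use volume sampling (Deshpande et al., 2006) and maximum-entropy sampling (Chen et al., 1994). The quantity $J_a$ below is a variant of quantum Fisher information, which Tóth and Petz (2013) relate to low-variance decompositions. Section B.1.4 combines the conditioning idea of Barak et al. (2011) with the trace-exponential method of Ahlswede and Winter (2002).

## B Proofs

Scalars added to matrices denote multiples of the identity. For matrices, $\langle X,Y\rangle=\operatorname{Re}\operatorname{Tr}(X^*Y)$.

### B.1 Proofs of Section 3

#### B.1.1 Rounding a Soft Representation

A *soft representation* is a real symmetric matrix $\rho$ with $0\preceq\rho\preceq I$ and $\operatorname{Tr}\rho=k$. A *labelled frame* consists of a $\sigma$-finite measure space $\Omega$, a map $\psi:\Omega\to\mathbb R^n$ with $\int\psi\psi^T=I$, and real labels $y_a$ on $\Omega$ with $y_a\psi\in L^2$.

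Work in an orthonormal basis in which $\rho=\operatorname{diag}(p_i)$. Put $d_{ij}=p_i+p_j-2p_ip_j$ and

$$N_a=\int\|\rho^{1/2}(B_a-y_a)\psi\|^2,\qquad J_a=\sum_{i,j:\,p_i\ne p_j}(B_a)_{ij}^2\frac{(p_i-p_j)^2}{d_{ij}}.$$

**Lemma 1 (Rounding).** *For every soft representation and labelled frame,*

$$\max f\ge\operatorname{Tr}(\rho M)-\mathbb E_a[4N_a+2J_a].$$

*Proof.* Since $d_{ij}\ge|p_i-p_j|$, the right side is continuous in $p$ with the basis fixed. We may therefore assume $0<p_i<1$.

*Weights.* The vector $p$ now lies in the relative interior of the convex hull of the indicators of $k$-subsets of $\{1,\dots,n\}$. The maximum-entropy random $k$-subset $\mathcal I$ with marginals $p$ therefore has full support. By Lagrange multipliers, its law is $\Pr(\mathcal I)=\prod_{i\in\mathcal I}h_i^2$ for some $h_i>0$.

For $i\ne j$, the covariance of the events $i\in\mathcal I$ and $j\in\mathcal I$ is $h_i^2h_j^2(e_{k-2}e_k-e_{k-1}^2)$. Here $e_r$ is the elementary symmetric polynomial in the remaining $h_l^2$. Newton's inequalities show that this covariance is nonpositive.

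*Sampling.* Let $h=\operatorname{diag}(h_i)$. For $u\in L^2(\Omega;\mathbb R^n)$ and $\omega\in\Omega^k$, let $[u]$ be the matrix with columns $u(\omega_1),\dots,u(\omega_k)$. The Cauchy–Binet formula, in its finite and then its integral form, gives

$$\frac1{k!}\int_{\Omega^k}\det\big([u]^Th^2[v]\big)=\mathbb E_{\mathcal I}\det\Big(\int uv^T\Big)_{\mathcal I,\mathcal I}.\tag{2}$$

Put $A=h[\psi]$. By (2), $\det(A^TA)/k!$ is a probability density on $\Omega^k$. Sample from it, and let $\Pi$ be the rank-$k$ orthogonal projection onto the columns of $A$.

Take $u=\psi$ and $v=h^{-1}(I+sM)h\psi$ in (2). Comparing coefficients of $s$ gives

$$\mathbb E\operatorname{Tr}(\Pi M)=\operatorname{Tr}(\rho M).\tag{3}$$

*Residual.* Fix $a$ and write $B=B_a$. Define

$$\zeta=(B-y_a)\psi,\qquad \xi=(h^{-1}Bh-y_a)\psi,\qquad E=h[\xi].$$

Then $(I-\Pi)E=(I-\Pi)BA$. Omitting multiples of $s^2$ and $t^2$, write

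$$\det\big((A+sE)^T(A+tE)\big)=V_0+(s+t)V_1+stV_2+\cdots .$$

Cauchy–Binet shows that $V_2\ge0$, and that $V_1=0$ wherever $V_0=0$. Where $V_0>0$, the mixed derivative of the log-determinant at zero is

$$\frac{V_2}{V_0}-\Big(\frac{V_1}{V_0}\Big)^2=\operatorname{Tr}\big((A^TA)^{-1}E^T(I-\Pi)E\big)=\|(I-\Pi)B\Pi\|_F^2 .$$

By Jensen's inequality, its expectation is at most $\frac1{k!}\int V_2-(\frac1{k!}\int V_1)^2$. We evaluate these integrals by (2), with $u=\psi+s\xi$ and $v=\psi+t\xi$. Viewing coordinates as elements of $L^2(\Omega)$, we obtain

$$\mathbb E\|(I-\Pi)B\Pi\|_F^2\le\mathbb E_{\mathcal I}\sum_{i\in\mathcal I}\Big(\|\xi_i\|^2-\sum_{j\in\mathcal I}\langle\xi_i,\psi_j\rangle^2\Big)+\operatorname{Var}_{\mathcal I}\Big(\sum_{i\in\mathcal I}\langle\xi_i,\psi_i\rangle\Big).\tag{4}$$

The functions $\psi_j$ are orthonormal, $N_a=\sum_ip_i\|\zeta_i\|^2$, and

$$\xi_i=\zeta_i+\sum_jB_{ij}(h_j/h_i-1)\psi_j .$$

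Each summand in the first term of (4) is the squared distance from $\xi_i$ to $\operatorname{span}\{\psi_j:j\in\mathcal I\}$. With $q_{ij}=\Pr(i\in\mathcal I,\ j\notin\mathcal I)$, that term is therefore at most

$$2N_a+2\sum_{i\ne j}B_{ij}^2\,q_{ij}(h_j/h_i-1)^2.$$

We have $q_{ji}=q_{ij}h_j^2/h_i^2$ and $q_{ij}-q_{ji}=p_i-p_j$. Nonpositive covariance gives $q_{ij}+q_{ji}\ge d_{ij}$. Hence

$$q_{ij}(h_j/h_i-1)^2=(\sqrt{q_{ji}}-\sqrt{q_{ij}})^2\le(p_i-p_j)^2/d_{ij},$$

and the first term of (4) is at most $2N_a+2J_a$.

The covariance matrix of the membership indicators has zero row sums and nonpositive off-diagonal entries, so it is $\preceq2\operatorname{diag}(p_i)$. Since $\langle\xi_i,\psi_i\rangle=\langle\zeta_i,\psi_i\rangle$, the second term of (4) is at most $2N_a$. Averaging over $a$ and using (1) and (3) proves the lemma. ∎

#### B.1.2 Gaussian Filters

Fix a word of actions $a_1,\dots,a_L$ and $\tau>0$. Let $t\sim\mathcal N(0,\tau^2I_L)$ have density $g$, and put

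$$U(t)=e^{\mathrm it_1B_{a_1}}\cdots e^{\mathrm it_LB_{a_L}},\qquad\beta=L\varepsilon\tau .$$

Duhamel's formula gives $\|[B_b,e^{\mathrm isB_a}]\|\le\varepsilon|s|$. So every product $V$ of consecutive factors of $U$ satisfies

$$\|VB_bV^*-B_b\|=\|[B_b,V]\|\le\varepsilon\|t\|_1,\qquad\mathbb E(\varepsilon\|t\|_1)^2\le\beta^2.\tag{5}$$

In particular, $\partial_jU=\mathrm i(B_{a_j}+\Delta_j)U$, where $\Delta_j$ is Hermitian, $\mathbb E\|\Delta_j\|^2\le\beta^2$ and $\Delta_1=0$.

Let $\varphi(x)=(2\tau^2/\pi)^{1/4}e^{-\tau^2x^2}$, and define the real matrices

$$K(y)=\varphi(y_1-B_{a_1})\cdots\varphi(y_L-B_{a_L}),\qquad y\in\mathbb R^L .$$

For the unitary Fourier transform $\mathcal F$ with kernel $(2\pi)^{-L/2}e^{-\mathrm iy\cdot t}$,

$$K=\mathcal F\big[\sqrt g\,U\big],\qquad(y_j-B_{a_j})K=\mathcal F\Big[\sqrt g\,\Big(\Delta_j+\frac{\mathrm it_j}{2\tau^2}\Big)U\Big].\tag{6}$$

The first identity holds factor by factor. The second follows because multiplication by $y_j$ corresponds to $-\mathrm i\partial_j$. Plancherel's theorem gives $\int KK^T\,dy=I$, so the columns of $K(y)$ form a frame on $\mathbb R^L\times\{1,\dots,n\}$.

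For the rest of the proof, put $\delta=(\varepsilon\ell)^{2/3}$. We may assume $0<\delta<1/50$. Indeed, $S-\max f\le k$ always, and the case $\varepsilon=0$ follows by taking a limit.

#### B.1.3 Proof of Theorem 1 when $\ell=m$

Take the word $1,\dots,m$ and $\tau=\delta^{-1/2}$, so that $\beta=\delta$. Let $\Pi_0$ project onto a top-$k$ eigenspace of $M$, and set $\rho=\mathbb E[U\Pi_0U^*]$. This matrix is real because $U(-t)=\overline{U(t)}$, so it is a soft representation.

By (5), $\|U^*MU-M\|\le2\varepsilon\|t\|_1$. Therefore

$$\operatorname{Tr}(\rho M)\ge S-2k\delta.$$

Use the frame $K$ with the coordinates $y_a$ as labels. By (6),

$$N_a=\mathbb E\operatorname{Tr}\Big[\rho\Big(\Delta_a^2+\frac{t_a^2}{4\tau^4}\Big)\Big]\le k(\delta^2+\delta/4).$$

To bound $J_a$, let $Q(t)$ be either $U\Pi_0U^*$ or $I-U\Pi_0U^*$. Its mean is $\operatorname{diag}(x_i)$, with $x_i=p_i$ or $x_i=1-p_i$ respectively. Define a real antisymmetric matrix $\Gamma$ by

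$$\Gamma_{ij}=(B_a)_{ij}\frac{x_i-x_j}{x_i+x_j}\quad\text{if }0<x_i+x_j\le1,$$

and $\Gamma_{ij}=0$ otherwise. Then

$$F:=\sum_{i,j}(x_i+x_j)\Gamma_{ij}^2=\operatorname{Tr}\big(\Gamma[B_a,\mathbb EQ]\big)=2\,\mathbb E\|Q\Gamma\|_F^2 .$$

In the first case, $Q\Gamma$ has rank at most $r=k$. In the second, every nonzero entry of $\Gamma$ has an index with $p_i\ge1/2$. There are at most $2k$ such indices, so the rank is at most $r=4k$. In both cases, the nuclear norms of $Q\Gamma$ and $\Gamma Q$ are at most $\sqrt r\,\|Q\Gamma\|_F$.

We have $\partial_aQ=\mathrm i[B_a+\Delta_a,Q]$, and Gaussian integration by parts gives $\mathbb E\,\partial_aQ=\tau^{-2}\mathbb E[t_aQ]$. Pairing with $\Gamma$ and applying Cauchy–Schwarz,

$$F\le\sqrt r\,\mathbb E\Big[\Big(\frac{|t_a|}{\tau^2}+2\|\Delta_a\|\Big)\|Q\Gamma\|_F\Big]\le\sqrt r\,(\sqrt\delta+2\delta)\sqrt{F/2}.$$

Thus $2F\le r(\sqrt\delta+2\delta)^2$.

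Every pair with $p_i\ne p_j$ satisfies $0<x_i+x_j\le1$ in at least one of the two cases. In that case, $d_{ij}=x_i+x_j-2x_ix_j\ge(x_i+x_j)/2$. Adding the two cases gives $J_a\le5k(\sqrt\delta+2\delta)^2$. Lemma 1 now yields

$$S-\max f\le k\big(3\delta+4\delta^2+10(\sqrt\delta+2\delta)^2\big)\le20k\delta.\qquad∎$$

#### B.1.4 Proof of Theorem 1 when $\ell=\ln n$

*The soft representation.* Work in an eigenbasis of $M$. Put $\theta=\delta/\ell$ and

$$p_i=\big(1+e^{-(\lambda_i-\lambda_*)/\theta}\big)^{-1},$$

with $\lambda_*$ chosen so that $\sum_ip_i=k$.

Each $p_i$ maximizes $p(\lambda_i-\lambda_*)+\theta\operatorname{Ent}(p)$ on $[0,1]$, where $\operatorname{Ent}$ is binary entropy. Compare with the indicator of the top $k$ indices, and use concavity of $\operatorname{Ent}$. This gives

$$\operatorname{Tr}(\rho M)\ge S-\theta n\operatorname{Ent}(k/n)\ge S-\theta k\ln(en/k)\ge S-3k\delta .$$

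Also, $(p_i-p_j)/d_{ij}=\tanh\frac{\lambda_i-\lambda_j}{2\theta}$ and $\|[B_a,M]\|\le2\varepsilon$. Therefore

$$J_a\le\sum_{i,j}(B_a)_{ij}^2(p_i+p_j)\frac{(\lambda_i-\lambda_j)^2}{4\theta^2}=\frac{\|\rho^{1/2}[B_a,M]\|_F^2}{2\theta^2}\le2k\delta .$$

It remains to find a labelled frame with $\mathbb E_aN_a\le10k\delta$. Lemma 1 then gives $S-\max f\le47k\delta$.

*A random word.* Take $\tau=1/2$, so that $\varphi^2$ is the standard normal density, and let $L=\lceil\ell/\delta\rceil$. Draw $a_1,\dots,a_L$ independently and uniformly. Then draw $y$ with density $\|\rho^{1/2}K(y)\|_F^2/k$.

Let $K_j$ be the product of the first $j$ factors of $K$, with $K_0=I$. Define

$$Y_j=\frac{\rho^{1/2}K_j}{\|\rho^{1/2}K_j\|_F},\qquad c_j(a)=\langle Y_{j-1},Y_{j-1}B_a\rangle,$$

$$D_j=B_{a_j}-c_j(a_j),\qquad\eta_j=y_j-c_j(a_j),\qquad v_j=\|Y_{j-1}D_j\|_F^2 .$$

Given the word, $(y_1,\dots,y_j)$ has density $\|\rho^{1/2}K_j\|_F^2/k$, which does not depend on later letters. Given $a_1,\dots,a_j$ and $y_1,\dots,y_{j-1}$, the variable $y_j$ is therefore a random eigenvalue of $B_{a_j}$, with mean $c_j(a_j)$, plus an independent standard normal.

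Under this conditioning, Hoeffding's lemma gives $\mathbb Ee^{s\eta_j}\le e^{s^2}$ for every real $s$. Hence

$$W_j=\tfrac12\eta_jD_j-\tfrac14D_j^2$$

satisfies $\mathbb Ee^{W_j}\preceq I$ conditionally. Iterating the Golden–Thompson inequality $\operatorname{Tr}e^{X+Y}\le\operatorname{Tr}(e^Xe^Y)$ gives $\mathbb E\operatorname{Tr}e^{\sum_jW_j}\le n$. Since $\|Y_L\|_F=1$, Jensen's inequality gives

$$\sum_j\mathbb E\langle Y_L,Y_LW_j\rangle\le\mathbb E\,\lambda_{\max}\Big(\sum_jW_j\Big)\le\ell.\tag{7}$$

*Each term controls a variance.* Condition on the whole word and on $y_1,\dots,y_{j-1}$. Write $Y=Y_{j-1}$, and let $K',U',g'$ be the objects of Section B.1.2 for the suffix $a_j,\dots,a_L$. The conditional expectation of $\langle Y_L,Y_LW_j\rangle$ is

$$\int\Big(\tfrac12\langle Y\eta_jK',\,YK'D_j\rangle-\tfrac14\|YK'D_j\|_F^2\Big)\,dy_j\cdots dy_L .$$

Because $a_j$ is the first letter of the suffix, (6) gives $\eta_jK'=\mathcal F[\sqrt{g'}\,(D_j+2\mathrm it_j)U']$. Put $\tilde D=U'D_jU'^*$ and apply Plancherel. The term containing $2\mathrm it_j$ contributes nothing, because $\operatorname{Tr}(Y^TY\tilde D)$ is real. The integral therefore equals

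$$\mathbb E_t\Big[\tfrac12\langle YD_j,Y\tilde D\rangle-\tfrac14\|Y\tilde D\|_F^2\Big]=\tfrac14\Big(v_j-\mathbb E_t\|Y(\tilde D-D_j)\|_F^2\Big)\ge\tfrac14(v_j-\beta^2),$$

where the last step uses (5).

*The frame.* By (7), there are an index $j$ and letters $a_1,\dots,a_{j-1}$ such that

$$\mathbb E[v_j\mid a_1,\dots,a_{j-1}]\le4\ell/L+\beta^2 .$$

Use the frame $K_{j-1}$, with label $c_j(a)$ for action $a$. We have

$$(B_a-c_j(a))K_{j-1}=K_{j-1}(B_a-c_j(a))+[B_a,K_{j-1}].$$

Multiply on the left by $\rho^{1/2}$ and integrate squared norms. Averaged over $a$, the first summand gives $k\,\mathbb E[v_j\mid a_1,\dots,a_{j-1}]$. The second gives at most $k\beta^2$, by Plancherel and (5). Hence

$$\mathbb E_aN_a\le k(8\ell/L+4\beta^2)\le k(8\delta+L^2\varepsilon^2)\le10k\delta .$$

The last step holds because $\ell/\delta>34$, which implies $L\varepsilon\le1.03\sqrt\delta$. This proves the matrix bound.

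For BYOL-AC, take $B_a=T_a$. For BYOL-VAR, the matrices $(T_a-T^\pi)/2$ are contractions with commutators of norm at most $3\varepsilon/4$. Apply the bound to them and multiply by $4$. ∎

### B.2 Proofs of Section 4

#### B.2.1 Two Helper Lemmas

The first lemma turns substochastic matrices into an MDP, losing only a constant factor in scale.

**Lemma 2 (Realization).** *Let $\hat T_a$ be symmetric nonnegative $n_0\times n_0$ matrices with row sums at most $1$, and let $n\ge2n_0$. There are symmetric stochastic $n\times n$ matrices $T_a$ that equal $1\oplus\frac12\hat T_a\oplus0$ in a common orthonormal basis whose first vector is constant. They satisfy*

$$\|[T_a,T_b]\|_\infty\le\|[\hat T_a,\hat T_b]\|_\infty.$$

*Proof.* Put $s=\sqrt{1-n_0/n}\ge1/\sqrt2$. Define $z\in\mathbb R^n$ by $z_i=\frac1{n(1+s)}$ for $i\le n_0$ and $z_i=\frac1{ns}$ otherwise. Then $\mathbf 1^Tz=1$ and $\|z\|^2=2z_1$. So the vectors $e_i-z$, for $i\le n_0$, are orthonormal and orthogonal to $\mathbf 1$. Let $O$ have these columns, and set

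$$T_a=\tfrac1n\mathbf 1\mathbf 1^T+\tfrac12O\hat T_aO^T .$$

Let $r_i$ be the row sums of $\hat T_a$, extended by zero for $i>n_0$. The $(i,j)$ entry of $O\hat T_aO^T$ is at least $-r_iz_j-z_ir_j\ge-2/n$. Hence $T_a$ is stochastic.

Finally, $[T_a,T_b]=\frac14O[\hat T_a,\hat T_b]O^T$, and both $\|O\|_\infty$ and $\|O^T\|_\infty$ are at most $2$. ∎

The second lemma identifies maximizers exactly. It places a *gadget* $G_a$ next to a scalar *decoy* $\chi_a$.

**Lemma 3 (Decoys).** *Let $G_a=(C_a+C_a^T)/2$ for real square matrices $C_a$, and let $\chi_a$ be scalars. Suppose the top eigenvalue $\mu$ of $\mathbb E_aG_a^2$ is simple and*

$$\nu:=\|\mathbb E_aC_a^TC_a\|\ <\ \sigma:=\mathbb E_a\chi_a^2\ <\ \mu\le1 .$$

*For $B_a=\frac12(G_a\oplus\chi_a)^{\oplus k}\oplus0$, the maximizers of $f$ span exactly the $k$ decoy coordinates. The unique top-$k$ eigenspace of $M$ is spanned by the top eigenvector of each gadget, and $\operatorname{spec}(\Phi^*)=k(\mu-\sigma)/4$.*

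*For $B_a=1\oplus\frac12(G_a\oplus\chi_a)^{\oplus(k-1)}\oplus0$, the same descriptions hold with the first coordinate added to both subspaces, and $\operatorname{spec}(\Phi^*)=(k-1)(\mu-\sigma)/4$.*

*Proof.* Replace each $G_a$ by $C_a$ in the direct sum, obtaining a matrix $\tilde B_a$ with symmetric part $B_a$. Then

$$\|\Phi^TB_a\Phi\|_F\le\|\Phi^T\tilde B_a\Phi\|_F\le\|\tilde B_a\Phi\|_F .$$

So $f(\Phi)\le\operatorname{Tr}\big(\Phi^T\mathbb E_a[\tilde B_a^T\tilde B_a]\Phi\big)$. Since $\nu<\sigma<1$, this upper bound is maximized only on the span of the decoys, together with the first coordinate in the second case. Equality holds there. The statements about $M$ follow from $\sigma<\mu\le1$. ∎

#### B.2.2 Proof of Theorem 2

*Actions.* Call $m_1=m-\lfloor m/3\rfloor$ of the actions active. Put $c_a=1$ for these and $c_a=0$ for the others. Let

$$d=\min\big\{\lfloor m_1/2\rfloor,\ \lfloor\log_2(n/(3k))\rfloor\big\}.$$

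Then $d\ge\max\{1,\ell'/4\}$, because $\lfloor m_1/2\rfloor\ge m/4$ and $\lfloor\log_2(x/3)\rfloor\ge\frac13\ln x$ for $x\ge6$.

Assign each pair $(j,s)\in\{1,\dots,d\}\times\{\pm1\}$ to $\lfloor m_1/(2d)\rfloor$ active actions, using each action at most once. Write $(j(a),s_a)$ for the pair assigned to $a$. For unassigned actions put $s_a=0$ and $j(a)=1$. Then $\alpha:=\mathbb E_as_a^2\ge1/3$. Set

$$r=\tfrac14\min\{1,\varepsilon d\}^{1/3},\qquad\kappa=2\alpha r^2\le\tfrac18 .$$

*Dynamics.* On the states $x\in\{\pm1\}^d$, let $X_j$ flip bit $j$ and let $Z_j=\operatorname{diag}(x_j)$. Put $\bar X=\frac1d\sum_jX_j$ and $H=\frac12+\kappa\bar X$. Define

$$G_a=c_aH+rs_aZ_{j(a)},\qquad\chi_a=c_a\big(\tfrac12+\tfrac34\kappa\big)+rs_a .$$

These are symmetric and nonnegative, with row sums at most $7/8$. Since $[H,Z_j]=\frac{2\kappa}dX_jZ_j$,

$$\|[G_a,G_b]\|_\infty\le4r\kappa/d\le8r^3/d\le\varepsilon .$$

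Apply Lemma 2 to $k-1$ copies of $G_a\oplus\chi_a$ for BYOL-AC, and to $k$ copies for BYOL-VAR. This is allowed because $2k(2^d+1)\le3k2^d\le n$.

For BYOL-VAR, subtracting $T^\pi$ removes the constant block and replaces $c_a$ by $c_a-\mathbb E_bc_b$. In that case, make this replacement in $G_a$ and $\chi_a$ from now on.

In both cases, $w:=\mathbb E_ac_a^2$ lies in $[4/25,1]$. For BYOL-VAR this uses $\lfloor m/3\rfloor/m\in[1/5,1/3]$, which holds for $m\ge3$.

*Second moments.* The signs are balanced for each bit, and $c_a$ is constant on assigned actions. So cross terms vanish and $\mathbb E_aG_a^2=wH^2+\alpha r^2$. Its top eigenvalue is simple, and

$$\mu=w\big(\tfrac12+\kappa\big)^2+\alpha r^2\le1,\qquad\sigma=w\big(\tfrac12+\tfrac34\kappa\big)^2+\alpha r^2 .$$

Thus $w\kappa/4\le\mu-\sigma<w\kappa/2$.

*The bound on $\nu$.* Since $X_jZ_j$ is antisymmetric,

$$C_a=c_aH+rs_a(I+wX_{j(a)})Z_{j(a)}$$

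has symmetric part $G_a$. Using $Z_jX_jZ_j=-X_j$ and $\kappa=2\alpha r^2$, we get

$$\mathbb E_aC_a^TC_a=wH^2+\alpha r^2(1+w^2-2w\bar X)=w\big(\tfrac14+\kappa^2\bar X^2\big)+\alpha r^2+\tfrac12w^2\kappa .$$

Therefore $\nu\le\mu-w\kappa+w^2\kappa/2\le\mu-w\kappa/2<\sigma$.

Lemma 3 gives the uniqueness and orthogonality statements, and

$$\operatorname{spec}(\Phi^*)\ge(k-1)\,\frac{w\kappa}{16}\ge\frac k{4800}\min\{1,\varepsilon d\}^{2/3}.$$

Since $d\ge\ell'/4$, the theorem follows. ∎

#### B.2.3 Proof of Theorem 3

Put $L=\lceil2/\varepsilon\rceil\le3/\varepsilon$ and $u_i=\max\{0,1-i/L\}$. The gadget's states are the subsets $x\subseteq\{1,\dots,d\}$. Define $F_je_x=u_{|x|-1}e_{x\setminus\{j\}}$ if $j\in x$, and $F_je_x=0$ otherwise.

Assign each switch $j$ to its own set of $\lfloor m/d\rfloor$ actions. For those actions put $C_a=2F_j$ and $G_a=F_j+F_j^T$. For unassigned actions put $C_a=G_a=0$. The assigned fraction $\alpha$ is at least $1/2$.

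Row $x$ of $F_j+F_j^T$ has at most one nonzero entry. It toggles switch $j$, with weight $u_{|x\setminus\{j\}|}\in[0,1]$. Toggling another switch first changes this weight by at most $1/L$. The two orders lead to the same state, so $\|[G_a,G_b]\|_\infty\le2/L\le\varepsilon$.

The matrix $\mathbb E_aG_a^2$ is diagonal, with entries $\frac\alpha d\sum_ju_{|x\setminus\{j\}|}^2$. Its largest entry is $\mu=\alpha$, attained only at $x=\emptyset$.

The matrix $\mathbb E_aC_a^TC_a$ is also diagonal. Its entry at $x$ is at most $4\alpha|x|/d$ and vanishes for $|x|>L$. Hence $\nu\le12\alpha/(\varepsilon d)$.

Take $\chi_a=\sqrt\sigma$ for every action, where $\sigma=13\alpha/(\varepsilon d)$. Then $\nu<\sigma<\mu$. Lemmas 2 and 3, applied to $k-1$ copies, give the eigenspaces in properties 1 and 2 with $\lambda=\alpha/4$.

Since $\|\mathbb E_aG_ae_\emptyset\|^2=\alpha^2/d$, each of the $k-1$ gadget eigenvectors satisfies $\|T^\pi v\|^2\le\lambda/d$. The variance relation completes property 1.

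All actions agree on the decoys and on the constant feature, so $T_a\Phi^*=T^\pi\Phi^*$. Finally, $f_\Pi\le f_{\rm AC}$ everywhere, with equality at every $\Phi^*$. The two objectives therefore have the same maximizers. ∎

#### B.2.4 Proof of Corollary 2

*Lower bound on the ratio.* Any representation containing the constant feature has $f_{\rm AC}\ge1\ge S/k$.

Next, define $c_0$ by $50c_0^{2/3}=1/16$, and put $L=\min\{m,\max\{1,\lfloor c_0/\varepsilon\rfloor\}\}$. For a set of $L$ actions, let $f'$, $M'$ and $S'$ be the corresponding objects. Let $\Pi_0$ project onto a top-$k$ eigenspace of $M$. The average of $\operatorname{Tr}(\Pi_0M')$ over all such sets is $S$, so some set has $S'\ge S$.

For that set, Theorem 1 (or the spectral theorem, if $L=1$) gives $\max f'\ge S'-k/16\ge S/2$. Since $f_{\rm AC}\ge(L/m)f'$,

$$\frac{\max f_{\rm AC}}S\ge\frac12\min\Big\{1,\frac{c_0}{2m\varepsilon}\Big\}.$$

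*Upper bound on the ratio.* If $m\varepsilon>13$, Theorem 3 with $d=m$ gives an MDP with $S\ge k/8$ and

$$\frac{\max f_{\rm AC}}S\le\frac8k+\frac{13}{m\varepsilon}.$$

If $m\varepsilon\le13$, the trivial bound $\max f_{\rm AC}\le S$ already has the required order. ∎
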